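\documentclass{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\Diag}{\mathrm{Diag}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cG}{{\cal G}}
\newcommand{\cI}{{\cal I}}
\newcommand{\bspi}{{\boldsymbol{\pi}}}
\newcommand{\bsphi}{{\boldsymbol{\phi}}}
\newcommand{\bspsi}{{\boldsymbol{\psi}}}
\newcommand{\bstheta}{{\boldsymbol{\theta}}}
\newcommand{\bsSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\bfb}{{\mathbf{b}}}
\newcommand{\bfc}{{\mathbf{c}}}
\newcommand{\bfr}{{\mathbf{r}}}
\newcommand{\bfv}{{\mathbf{v}}}
\newcommand{\bfA}{{\mathbf{A}}}
\newcommand{\bfB}{{\mathbf{B}}}
\newcommand{\bfG}{{\mathbf{G}}}
\newcommand{\bfI}{{\mathbf{I}}}
\newcommand{\bfP}{{\mathbf{P}}}
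\newcommand{\bfQ}{{\mathbf{Q}}}
\newcommand{\bfU}{{\mathbf{U}}}
\newcommand{\bfY}{{\mathbf{Y}}}
\newcommand{\bfZ}{{\mathbf{Z}}}

\title{Loop-erased least-squares temporal difference:\\
Exactly unbiased and efficient policy evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo estimates of a value function are unbiased, while
least-squares temporal difference (LSTD) is efficient but biased.  We
show that this tradeoff can be removed in every finite irreducible
Markov reward process.  Loop-erased LSTD observes a single trajectory,
deletes some early cycles and the last exit from each state, and
applies tabular LSTD to the rest.  The expected number of deleted
transitions is bounded independently of the length of the trajectory.
The estimate is exactly unbiased, its risk under every convex loss is
nonincreasing in time, and its covariance asymptotically attains the
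Cram\'er--Rao bound.  The same holds off-policy, without importance
weights.  We also prove two optimality properties of conventional
tabular LSTD that hold at every sample size.  In undiscounted episodic
tasks, even with cycles, it is the minimum variance unbiased estimator
at every state where an episode starts.  In discounted tasks it is
admissible, so no variant can improve its mean squared error uniformly.
\end{abstract}

\section{Introduction}

There are two basic ways to estimate the expected cumulative reward in
a Markov reward process (MRP).  The Monte Carlo (MC) method averages
observed returns and is unbiased.  Temporal difference (TD) learning
\citep{Sutton} bootstraps from its own estimates, which reduces the
variance and introduces bias.  Its least-squares form, LSTD
\citep{Bradtke,Boyan}, computes the value function of the empirical MRP
when the features are tabular.

\citet{LSTD} studies this tradeoff through the treatment of the end of
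the trajectory.  Boyan's LSTD($\lambda$) corrects the unfinished
returns by bootstrapping, and Uncorrected LSTD($\lambda$) does not.
For an MRP with one state, Proposition~1 of that paper shows that
Boyan's estimate is unbiased, while the uncorrected estimate has
smaller variance and a bias of order $1/T$ after $T$ steps.  With two
states, however, Boyan's estimate is biased too.  This leaves two
questions.  Is there a correction that makes LSTD unbiased in every
MRP without increasing its asymptotic variance?  Conversely, can a
variant that accepts more bias always be more accurate than Boyan's?

We answer both questions for tabular features.  Our main result is
that the bias of LSTD can be removed exactly by deleting a few
transitions.  At the beginning of the trajectory, we erase cycles as in
the algorithm of \citet{Wilson}.  At the end, we withhold each
transition until its origin is visited again.  The resulting
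Loop-erased LSTD behaves like a sample mean: it is an unbiased reverse
martingale (Theorem~\ref{thm:main}).  It stays within $O(1/T)$ of
Boyan's LSTD and is thus efficient (Theorem~\ref{thm:eff}).  The first
estimate is available at a random time with an exponential tail, and
some such waiting is unavoidable (Proposition~\ref{prop:bias}).

The same tools apply to Boyan's LSTD itself.  In undiscounted episodic
tasks, it is exactly unbiased at every state where an episode starts,
and no unbiased estimator has smaller risk under any convex loss
(Theorem~\ref{thm:episodic}).  In discounted tasks, no other estimator
matches or improves its mean squared error (MSE) in all MRPs
(Theorem~\ref{thm:adm}).  The answer to the second question is
therefore negative.

\subsection{Related work}

The closest work is \citet{GO}, who obtain the minimum variance
unbiased value estimator by averaging MC over all sets of paths
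consistent with the observed transition counts.  They show that it
equals LSTD in acyclic MRPs, and in undiscounted MRPs where MC has the
same information as LSTD, so that the two coincide.  They also find
that LSTD is typically biased when there are cycles.
Theorem~\ref{thm:episodic} needs neither of their conditions, and
Theorem~\ref{thm:main} covers discounting and a single trajectory.
\citet{Mannor} approximate the bias and variance of the empirical
value function.  Comparisons of TD with MC include the analytical MSE
curves of \citet{SD} and the asymptotic results of \citet{CR} and
\citet{PS}.

Bias can also be removed by general devices, such as randomized
multilevel corrections \citep{BG} and doubly robust corrections
\citep{JL}, and doubly robust estimators can be asymptotically
efficient \citep{KU}.  These methods add a correction term to a
preliminary estimate, and the sum can leave the range of possible
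values.  Our estimate is itself the value function of an empirical
MRP, uses all but $O(1)$ of the transitions, and has no tuning
parameter.  We know of no earlier estimator from one trajectory that
is exactly unbiased, efficient, and monotone in risk.

Our ingredients come from several sources.  Cycle popping is due to
\citet{Wilson}, and \citet{Pilavci} use its random forests to estimate
solutions of linear systems on a known graph without bias.  The role
of last exits goes back to the BEST theorem \citep{BEST} and to the urn
representation of Markov chains \citep{Zaman}.  \citet{DWH} make
ordinary least squares unbiased by tilting the law of the sample with a
determinant.  Erasing cycles has the analogous effect for LSTD and
requires no knowledge of the MRP.  Theorem~\ref{thm:episodic} uses a
bijection from the theory of rotor walks \citep{Holroyd}, whose
connection with Green's functions is studied by \citet{Chan}.
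Theorem~\ref{thm:adm} uses the stepwise Bayes method
\citep{Johnson,MGV}.

\section{Settings}

Let $\cS$ be a set of $d$ states, and let $\bsphi(x)$ be the unit
vector of state $x$.  A transition $\omega=(x,r,y)$ consists of an
origin $x$, a reward $r\in[0,1]$, and a destination $y$.  An MRP
specifies an arbitrary joint law of $(r,y)$ for each $x$.  Let $\bfP$ be
its transition matrix and $\bfr$ its vector of expected rewards.  Unless
stated otherwise, $\bfP$ is irreducible with steady state distribution
$\bspi$, and we observe one trajectory $s_0,r_1,s_1,r_2,\ldots$ from an
arbitrary fixed $s_0$.

Fix $\gamma\in(0,1)$, put $H=1/(1-\gamma)$, and let $\bfQ$ be a known
stochastic matrix.  We estimate
\begin{align}
  \bfv = \bfG\,\bfr, \quad\mbox{where}\quad
  \bfG = (\bfI-\gamma\,\bfP\,\bfQ)^{-1}.
\end{align}
The usual value function corresponds to $\bfQ=\bfI$.  For off-policy
evaluation, let $\cS$ be the set of state-action pairs, let $\bfP$ be
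induced by an unknown stationary behavior policy, and let $\bfQ$ redraw
the action from the target policy.  Then $\bfv$ is the action-value
function of the target policy.

Write $\bspsi(y)=\bfQ^\top\bsphi(y)$.  For a finite multiset $M$ of
transitions, let $\bstheta(M)$ solve $\bfA(M)\,\bstheta=\bfb(M)$, where
\begin{align}
  \bfA(M) = \!\sum_{(x,r,y)\in M}\! \bsphi(x)\,
  \big(\bsphi(x)-\gamma\,\bspsi(y)\big)^\top,
  \qquad
  \bfb(M) = \!\sum_{(x,r,y)\in M}\! \bsphi(x)\,r .
  \label{eq:Ab}
\end{align}
We set the entry $\theta(x)$ to zero if $M$ has no transition from $x$.
When every state is an origin, we have
$\bstheta(M)=(\bfI-\gamma\,\hat\bfP\,\bfQ)^{-1}\hat\bfr$, where $\hat\bfP$
and $\hat\bfr$ are the empirical averages.  All entries of $\bstheta(M)$
lie in $[0,H]$.  Boyan's LSTD(0), denoted by $\bstheta^{\rm Boy}_T$,
takes $M$ to be the first $T$ transitions.  We consider only
$\lambda=0$, which is already efficient with tabular features.

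\begin{proposition}
  \label{prop:bias}
  Let $\cS=\{0,1\}$ and $\bfQ=\bfI$.
  \begin{enumerate}
  \item[(a)] There is an irreducible MRP in which the bias of
    $\theta^{\rm Boy}_T(1)-\theta^{\rm Boy}_T(0)$ is
    $-(1-\gamma)/T+O(T^{-3/2})$.
  \item[(b)] Every estimator of $v(1)$ that uses at most $T$
    transitions has absolute bias at least
    $\frac{H}{2}\,(\gamma/12)^{T+1}$ in some irreducible MRP.
  \end{enumerate}
\end{proposition}

An exactly unbiased estimator must therefore be allowed to read past
step $T$ occasionally.

\section{Loop-erased LSTD}

\subsection{Algorithm}

To each observed transition $(x,r,y)$ we attach a \emph{pointer},
drawn with fresh randomness.  With probability $1-\gamma$ the pointer
is null, denoted by $\dagger$.  Otherwise, it is a state drawn from row
$y$ of $\bfQ$; in the on-policy case this state is $y$.  A transition
together with its pointer is called a \emph{card}.  Cards with distinct
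origins $x_1,\ldots,x_m$, $m\ge1$, form a \emph{cycle} if their pointers
are $x_2,\ldots,x_m,x_1$.  A collection of cards with distinct origins
is \emph{acyclic} if it contains no cycle.

Each state has a buffer for one card and a queue, both initially empty.
At each step $t=0,1,\ldots$, Loop-erased LSTD does the following.
\begin{enumerate}
\item Put the card of $(s_t,r_{t+1},s_{t+1})$ in the buffer of $s_t$.
\item If the buffer of $s_{t+1}$ holds a card, move that card to the end
  of the queue of $s_{t+1}$.
\item While the heads of the queues contain a cycle, delete the cards
  of that cycle.
\end{enumerate}
Let $M_T$ be the multiset of transitions in the queues after $T$ steps,
and let $\tau$ be the first $T$ for which no queue is empty.  The
estimate is
\begin{align}
  \bstheta^{\rm LE}_T = \bstheta(M_{T\vee\tau}),
  \quad\mbox{where}\quad T\vee\tau=\max\{T,\tau\}.
\end{align}
The pointers only decide which transitions are deleted, and they do
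not enter \eqref{eq:Ab}.  After time $\tau$ the heads never change, so
each step adds exactly one transition to $M_T$.  The estimate can then
be updated in $O(d^2)$ time by the Sherman--Morrison formula, as in
Boyan's LSTD.

\subsection{Unbiasedness}

\begin{theorem}
  \label{thm:main}
  For every irreducible MRP, every $s_0$, and every $T\ge0$,
  \begin{align}
    \E\big[\bstheta^{\rm LE}_T\big]=\bfv .
  \end{align}
  Moreover, there are a bounded random vector $\bfY$ and
  $\sigma$-fields $\cG_0\supseteq\cG_1\supseteq\cdots$ such that
  $\bstheta^{\rm LE}_T=\E[\bfY\mid\cG_T]$.  Consequently,
  $\E[\ell(\bstheta^{\rm LE}_T)]$ is nonincreasing in $T$ for every
  convex $\ell:\mathbb{R}^d\to\mathbb{R}$, and, for every norm,
  \begin{align}
    \E\Big[\sup_{t\ge T}\|\bstheta^{\rm LE}_t-\bfv\|^2\Big]
    \le 4\,\E\big[\|\bstheta^{\rm LE}_T-\bfv\|^2\big].
    \label{eq:doob}
  \end{align}
\end{theorem}

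The vector $\bfY$ is an MC estimate, obtained by following the pointers
of the final heads.  The proof shows that averaging it over the
possible orders and pointers of the retained transitions gives exactly
LSTD.  We use three lemmas.  They are forms of classical facts, and we
include their short proofs.  The first contains the matrix-forest
theorem \citep{Chaiken}.

\begin{lemma}
  \label{lem:forest}
  (a) Let $\bfB$ be a bounded random square matrix and $\bfc$ a bounded
  random vector such that the rows of $(\bfB,\bfc)$ are independent.  Then
  \begin{align}
    \E[\det\bfB]=\det\E[\bfB], \qquad
    \E[\adj(\bfB)\,\bfc]=\adj(\E[\bfB])\,\E[\bfc].
  \end{align}
  (b) Let $(u_x,c_x)$, $x\in\cS$, be independent, where
  $u_x\in\cS\cup\{\dagger\}$, $c_x$ is bounded, and $c_x=0$ unless
  $u_x=\dagger$.  Let $U_{x,y}=1\{u_x=y\}$, and let $F$ be the event that
  the pointers $u_x$ have no cycle.  On $F$, let $Y(x)=c_z$, where $z$ is
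  the last state on the path of pointers from $x$ to $\dagger$.  If
  $\bfI-\E[\bfU]$ is invertible, then $\Pr(F)>0$ and
  \begin{align}
    \E[\bfY\mid F]=(\bfI-\E[\bfU])^{-1}\,\E[\bfc].
  \end{align}
\end{lemma}

For the other two lemmas, we generate the data from \emph{stacks}.
Each state $x$ has an infinite stack of i.i.d.\ cards with origin $x$,
the stacks are independent, and the $j$-th departure from $x$ uses the
$j$-th card of its stack.  This gives the trajectory and the pointers
their correct joint law.  To \emph{pop} a cycle is to remove a cycle
formed by top cards.

\begin{lemma}[\citealp{Wilson}]
  \label{lem:pop}
  Almost surely, there are positive integers $K=(K_x)_{x\in\cS}$,
  determined by the stacks, with the following property.  Every sequence
  of pops removes at most $K_x-1$ cards from each stack $x$, and it
  leaves acyclic top cards if and only if it removes exactly $K_x-1$
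  cards from each stack $x$.
\end{lemma}

For $n\in\{0,1,\ldots\}^{\cS}$, put $t(n)=\sum_x(n_x+1)-1$.  Let $D_{n,z}$
be the event that $s_0,\ldots,s_{t(n)}$ contains each $x$ exactly
$n_x+1$ times and that $s_{t(n)}=z$.

\begin{lemma}
  \label{lem:last}
  The event $D_{n,z}$ is invariant under permutations of the first $n_x$
  cards of each stack $x$.
\end{lemma}

The lemmas explain the two kinds of deletion.  Withholding the last
exits makes the order of the other transitions exchangeable, although
their numbers depend on the trajectory.  Erasing cycles then conditions
the heads to be acyclic, which is the situation of
Lemma~\ref{lem:forest}(b).

\subsection{Efficiency}

Let $N_x$ be the number of departures from $x$ in the first $T$ steps,
and let $t_{\rm hit}$ be the largest expected time to reach one state
from another.  Write $\delta(x,r,y)=r+\gamma\,\bspsi(y)^\top\bfv-v(x)$
for the TD error, and let $\sigma^2(x)$ be its variance given the origin
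$x$.

\begin{theorem}
  \label{thm:eff}
  For every irreducible MRP and every $s_0$, the following hold.
  \begin{enumerate}
  \item[(a)] We have $\Pr(K_x>k)\le\gamma^k$ for all integers $k\ge0$.
    With $L=\lceil 2\,t_{\rm hit}+2H/\min_x\pi(x)\rceil$, we have
    $\Pr(\tau>T)\le d\,2^{-\lfloor T/L\rfloor}$.
  \item[(b)] If $T\ge\tau$, then $M_T$ omits at most $K_x$ of the
    observed transitions from $x$, and
    \begin{align}
      \|\bstheta^{\rm LE}_T-\bstheta^{\rm Boy}_T\|_\infty
      \le H^2\,\max_x \frac{K_x}{N_x}.
      \label{eq:close}
    \end{align}
  \item[(c)] As $T\to\infty$ with the MRP fixed,
    \begin{align}
      \Cov\big[\bstheta^{\rm LE}_T\big]=\frac{\bsSigma}{T}+O(T^{-3/2}),
      \quad\mbox{where}\quad
      \bsSigma=\bfG\,\Diag\Big(\frac{\sigma^2(x)}{\pi(x)}\Big)\,\bfG^\top.
    \end{align}
  \end{enumerate}
\end{theorem}

The matrix $\bsSigma$ is the asymptotic covariance of Boyan's LSTD, and
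it is the Cram\'er--Rao bound per step.  To see the latter, fix a vector
$\boldsymbol\nu$ and multiply the law of the transition from $x$ by
$1+\varepsilon\,\delta\,(\bfG^\top\boldsymbol\nu)(x)/\pi(x)$.  At
$\varepsilon=0$, the derivative of $\boldsymbol\nu^\top\bfv$ and the
Fisher information per step both equal
$\boldsymbol\nu^\top\bsSigma\,\boldsymbol\nu$.

By (a) and (b), at most $dH$ transitions are omitted on average,
whatever $T$ is.  Any finite-sample error bound for Boyan's LSTD carries
over through \eqref{eq:close}.  If we must stop at step $T$, we can
output any vector in $[0,H]^d$ when $\tau>T$.  The absolute bias of each
entry is then at most $H\,d\,2^{-\lfloor T/L\rfloor}$, and
Proposition~\ref{prop:bias}(b) shows that decay faster than exponential
is impossible.

\section{Optimality of Boyan's LSTD with finite data}

In this section, we let $\bfQ=\bfI$ and delete no transitions.

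\subsection{Undiscounted episodic tasks}

Let $\gamma=1$, and allow a terminal destination $\dagger$ with
$\bsphi(\dagger)=\bspsi(\dagger)=\mathbf{0}$.  An MRP is \emph{absorbing}
if $\dagger$ is reached almost surely from every state.  Its value
$v(x)$ is the expected total reward from $x$.  We observe $n$ independent
episodes with prescribed initial states $a_1,\ldots,a_n$.  Let $M$ be
the multiset of all of their transitions, and let
$\bstheta^{\rm Boy}=\bstheta(M)$.  This is well defined, because every
visited state leads to $\dagger$ in the empirical MRP.

\begin{theorem}
  \label{thm:episodic}
  (a) If $s\in\{a_1,\ldots,a_n\}$, then $\E[\theta^{\rm Boy}(s)]=v(s)$ in
  every absorbing MRP.  If $W$ is any estimator that is unbiased for
  $v(s)$ in every absorbing MRP on $\cS$, then
  $\theta^{\rm Boy}(s)=\E[W\mid M]$.  Hence
  $\E[\ell(\theta^{\rm Boy}(s))]\le\E[\ell(W)]$ for every convex $\ell$.

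  (b) In an absorbing MRP where only transitions to $\dagger$ have
  nonzero reward, every state $s$ satisfies
  \begin{align}
    0\le v(s)-\E[\theta^{\rm Boy}(s)]\le\Pr(\mbox{no episode visits } s).
  \end{align}
\end{theorem}

One may take $W$ to be first-visit MC over all episodes that visit $s$.
Thus, if at least one episode starts at each state, LSTD is unbiased
and at least as accurate as MC at every state and every sample size.
Part (b) covers the prediction of a final outcome, as in
\citet{Sutton}, with arbitrary initial states.  Its bound does not
depend on the number of states.

\subsection{Discounted tasks}

We return to $\gamma<1$ and a single trajectory.

\begin{theorem}
  \label{thm:adm}
  Fix $T$, $s_0$, and a matrix $\mathbf{C}$ with $d$ columns.  Suppose
  that a function $\mathbf{W}$ of the first $T$ transitions satisfies
  \begin{align}
    \E\big[\|\mathbf{W}-\mathbf{C}\bfv\|_2^2\big]
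    \le \E\big[\|\mathbf{C}\bstheta^{\rm Boy}_T-\mathbf{C}\bfv\|_2^2\big]
    \label{eq:dominate}
  \end{align}
  in every irreducible MRP on $\cS$.  Then
  $\mathbf{W}=\mathbf{C}\bstheta^{\rm Boy}_T$ on every trajectory.
\end{theorem}

The matrix $\mathbf{C}$ may select one state or weight all of them.
Whenever Uncorrected or Mixed LSTD($\lambda$), or any regularized
variant, gives a different estimate of $\mathbf{C}\bfv$, it has strictly
larger MSE than Boyan's LSTD(0) in some MRP.  This holds for any number
of states, so there is no Stein effect over this class of MRPs.
Admissibility does not hold for plug-in estimators in general; it can
fail already for the binomial variance \citep{BCF}.  Here it holds
because LSTD is exactly a posterior mean of $\bfv$ once the prior is
multiplied by $\det(\bfI-\gamma\,\bfP)$.

\section{Conclusion}

With tabular features, bootstrapping need not cause bias.  Undiscounted
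episodic LSTD is already unbiased at the initial states, and discounted
LSTD becomes unbiased after a bounded expected number of transitions is
deleted.  Our proofs use the fact that each row of the linear system
depends on the transitions from only one state.  This fails for general
linear features, and we leave open whether deleting transitions can
remove the bias in that case.

\appendix

\section{Proofs}

We first prove Proposition~\ref{prop:bias} and the three lemmas, and
then Theorems~\ref{thm:main}--\ref{thm:adm}.  We use the following
standard estimate.  For a bounded function $f$ of a transition with
steady state mean $\bar f$, the Poisson equation writes
$\sum_{t<T}(f(\omega_t)-\bar f)$ as a martingale with bounded increments
plus a bounded term.  By Azuma's inequality, for every $p<\infty$,
\begin{align}
  \E\Big[\sum_{t<T}f(\omega_t)\Big]=T\bar f+O(1), \qquad
  \Big\|\sum_{t<T}f(\omega_t)-T\bar f\,\Big\|_{L^p}=O(\sqrt T),
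  \label{eq:moments}
\end{align}
where $\omega_t=(s_t,r_{t+1},s_{t+1})$.

\subsection{Proof of Proposition~\ref{prop:bias}}

For (a), let $s_1,s_2,\ldots$ be i.i.d.\ uniform and $r_t=s_t$, so that
$v(0)=v(1)$.  Outside an event of exponentially small probability, we
have $N_0,N_1\ge T/4$.  With $\hat a=\hat P_{1,1}-\hat P_{0,1}$, the
empirical Bellman equations then give
\begin{align}
  \theta^{\rm Boy}_T(1)-\theta^{\rm Boy}_T(0)
  =\frac{\hat a}{1-\gamma\,\hat a}
  =\hat a+\gamma\,\hat a^2+O(|\hat a|^3).
  \label{eq:ahat}
\end{align}
Let $X=\sum_{t<T}s_t\,(s_{t+1}-\frac12)$.  Then $\E[X]=0$, and both
$\E[X^2]$ and $\E[X N_1]$ equal $T/8+O(1)$.  Expanding
$\hat P_{1,1}-\frac12=X/N_1$ around $N_1=T/2$ and using
\eqref{eq:moments}, we obtain
\begin{align}
  \E[\hat P_{1,1}]-\frac12=-\frac{4\,\E[XN_1]}{T^2}+O(T^{-3/2})
  =-\frac1{2T}+O(T^{-3/2}).
\end{align}
The same holds for $\hat P_{0,0}=1-\hat P_{0,1}$, whose martingale is
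orthogonal to $X$.  Hence $\E[\hat a]=-1/T$ and $\E[\hat a^2]=1/T$, up to
$O(T^{-3/2})$.  Substituting into \eqref{eq:ahat} gives (a).

For (b), let state 1 give reward 1 and stay with probability
$p\in[\frac14,\frac34]$.  Let state 0 give reward 0 and move to state 1.
Then $v(1)=H/(1+\gamma-\gamma p)$.  The expectation of the estimator is
a polynomial $f(p)$ of degree at most $T$.  Let $\beta$ be its largest
absolute bias in this family.  The polynomial
$g(p)=H-(1+\gamma-\gamma p)\,f(p)$ satisfies $|g|\le2\beta$ on
$[\frac14,\frac34]$ and $g(1+1/\gamma)=H$.  By the extremal property of
Chebyshev polynomials, a polynomial of degree at most $m$ that is
bounded by 1 on $[-1,1]$ is bounded by $(2\xi)^m$ at any $\xi\ge1$.  The
substitution $\xi=4p-2$ sends $1+1/\gamma$ to $2+4/\gamma\le6/\gamma$.
Thus $H\le2\beta\,(12/\gamma)^{T+1}$, which is (b). \qed

\subsection{Proof of Lemma~\ref{lem:forest}}

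Each term in the Leibniz expansion of a determinant contains one entry
from each row.  Expectation therefore commutes with the determinant
when the rows are independent.  By Cramer's rule, entry $x$ of
$\adj(\bfB)\,\bfc$ is the determinant of $\bfB$ with column $x$ replaced
by $\bfc$.  This proves (a).

For (b), define $Y(x)$ as in the statement whenever the path from $x$
reaches $\dagger$, and put $Y(x)=0$ otherwise.  Then
$(\bfI-\bfU)\,\bfY=\bfc$ always holds.  On $F$, the matrix $\bfU$ is
nilpotent.  Off $F$, the indicator vector of the states whose paths
never reach $\dagger$ is a nonzero element of the kernel of
$\bfI-\bfU$.  Therefore
\begin{align}
  \det(\bfI-\bfU)=1_F, \qquad \adj(\bfI-\bfU)\,\bfc=1_F\,\bfY .
\end{align}
By (a), we have $\Pr(F)=\det(\bfI-\E[\bfU])\ne0$ and
$\E[1_F\bfY]=\adj(\bfI-\E[\bfU])\,\E[\bfc]$.  Dividing gives (b). \qed

\subsection{Proof of Lemma~\ref{lem:pop}}

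Almost surely every stack contains a null pointer, and such a card is
never popped.  Thus some finite sequence of pops $C_1,\ldots,C_m$ leaves
acyclic top cards.  Let $K_x-1$ be the number of cards it removes from
stack $x$.

Let $C$ be any cycle among the initial top cards.  Some $C_i$ shares a
state with $C$, since otherwise $C$ would remain at the end.  For the
first such $i$, the cards of $C$ are still on top when $C_i$ is popped.
Following pointers from the shared state shows that $C_i=C$.  This
cycle is disjoint from $C_1,\ldots,C_{i-1}$, so it can be moved to the
front of the sequence.  By induction on $m$, every sequence of pops is
an initial part of a feasible reordering of $C_1,\ldots,C_m$.  A proper
initial part leaves a cycle on top, and the lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:last}}

On $D_{n,z}$, the trajectory up to time $t(n)$ uses the first $n_x+1$
cards of each $x\ne z$ and the first $n_z$ cards of $z$.  Keep only these
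cards, and regard each as an edge from its origin to its destination.
Out-degree minus in-degree at $x$ is $1\{x=s_0\}-1\{x=z\}$.  The last
card of $x\ne z$ leads to a state whose last visit is later than that of
$x$.  Following last cards from any state therefore leads to $z$.  The
permutations do not move the last card of any $x\ne z$.

After permuting, walk from $s_0$ until the current state $z'$ has no card
left.  Among the unused cards, out-degree minus in-degree at $x$ is
$1\{x=z'\}-1\{x=z\}$.  The out-degree at $z'$ is zero, which forces
$z'=z$.  Thus the unused cards have equal in-degree and out-degree at
every state, and none of them leaves $z$.

Suppose that some $x\ne z$ has an unused card.  Then its last card is
unused, so the destination of that card also has an unused card.
Repeating this argument gives an unused card at $z$, a contradiction.
The new walk thus uses all the cards and ends at $z$, so $D_{n,z}$ holds
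again.  The same applies to the inverse permutations, which proves the
invariance. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $n_x(T)$ be the number of occurrences of $x$ in $s_0,\ldots,s_T$,
minus one.  After $T$ steps, the cards that have entered the queue of
$x$ are those at positions $1,\ldots,n_x(T)$ of its stack.  The deletions
made by the algorithm form a sequence of pops.  By Lemma~\ref{lem:pop},
no queue is empty after $T$ steps if and only if $n_x(T)\ge K_x$ for all
$x$.  Hence
\begin{align}
  \tau=\min\{T : n_x(T)\ge K_x \mbox{ for all } x\},
  \label{eq:tau}
\end{align}
which is almost surely finite by irreducibility.  For $T\ge\tau$, the
multiset $M_T$ consists of the transitions at positions
$K_x,\ldots,n_x(T)$ of the stacks.

For $k\in\{1,2,\ldots\}^{\cS}$, let $E_k$ be the event that some sequence
of pops removes exactly the first $k_x-1$ cards of each stack $x$.  This
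event depends only on those cards.  Let $F_k$ be the event that the
cards at positions $k_x$ are acyclic.  Lemma~\ref{lem:pop} gives
\begin{align}
  \{K=k\}=E_k\cap F_k .
  \label{eq:Kk}
\end{align}
For the card at position $k_x$, with reward $r$ and pointer $u_x$, put
$c_x=H\,r\,1\{u_x=\dagger\}$.  Let $\bfY_k$ be the corresponding vector
in Lemma~\ref{lem:forest}(b), and define $\bfY=\bfY_K\in[0,H]^d$.  For
fixed $k$, we have $\E[\bfU]=\gamma\,\bfP\,\bfQ$ and $\E[\bfc]=\bfr$.
Since $E_k$ is independent of the cards at positions $k_x$,
\begin{align}
  \E[\bfY]=\sum_k\Pr(E_k)\,\E[1_{F_k}\bfY_k]
  =\sum_k\Pr(E_k)\Pr(F_k)\,\bfv=\bfv .
  \label{eq:EY}
\end{align}

Fix $T$ and write $T'=T\vee\tau$.  Let $\cG_T$ be generated by $K$,
$n(T')$, $s_{T'}$, the multiset $M_{T'}$, and all cards outside the
positions $K_x,\ldots,n_x(T')$, together with their positions.  Call a
triple $(k,n,z)$ \emph{feasible} if $n\ge k$ elementwise and either
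$t(n)=T$, or $t(n)>T$ and $n_z=k_z$.  A step into $z$ increases
$n_z(\cdot)$ by one and changes no other count.  By \eqref{eq:tau} and
\eqref{eq:Kk}, the triple $(K,n(T'),s_{T'})$ is therefore feasible, and
for each feasible triple,
\begin{align}
  \{K=k,\ n(T')=n,\ s_{T'}=z\}=E_k\cap D_{n,z}\cap F_k .
  \label{eq:partition}
\end{align}

Fix a feasible triple, and call the positions $k_x,\ldots,n_x$ the
\emph{block} of stack $x$.  These positions are deterministic.  Let $M$
be the multiset of transitions in the blocks, without their pointers.
Let $\cI$ be generated by $M$ and all cards outside the blocks.  Clearly
$E_k\in\cI$.  The event $D_{n,z}$ does not depend on any pointer, and by
Lemma~\ref{lem:last} it does not depend on the order within any block.
Thus $D_{n,z}\in\cI$ as well.

The stacks are independent and each is i.i.d.  Given $\cI$, the cards at
positions $k_x$ are therefore independent.  Each is a uniform choice
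among the transitions from $x$ in $M$, with a freshly drawn pointer.  For
these cards,
\begin{align}
  \E[\bfU\mid\cI]=\gamma\,\hat\bfP\,\bfQ, \qquad
  \E[\bfc\mid\cI]=\hat\bfr,
\end{align}
where $\hat\bfP$ and $\hat\bfr$ are the empirical averages of $M$.  We
now apply Lemma~\ref{lem:forest}(b) a second time, under the conditional
law, and obtain
\begin{align}
  \E\big[1_{F_k}\,(\bfY_k-\bstheta(M))\mid\cI\big]=\mathbf{0}.
  \label{eq:key}
\end{align}

Let $g$ be bounded and $\cG_T$-measurable.  On the event
\eqref{eq:partition}, it agrees with a bounded $\cI$-measurable variable
$g'$, and we have $\bfY=\bfY_k$ and $\bstheta^{\rm LE}_T=\bstheta(M)$.
Multiply \eqref{eq:key} by $g'\,1_{E_k\cap D_{n,z}}$, take expectations,
and sum over the feasible triples.  This gives
$\E[g\,(\bfY-\bstheta^{\rm LE}_T)]=\mathbf{0}$.  Because
$\bstheta^{\rm LE}_T$ is $\cG_T$-measurable, we conclude that
$\bstheta^{\rm LE}_T=\E[\bfY\mid\cG_T]$.  Unbiasedness follows from
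\eqref{eq:EY}.

It remains to check that $\cG_{T+1}\subseteq\cG_T$.  The time
$T'=t(n(T'))$ is $\cG_T$-measurable.  If $T'>T$, the variables that
generate the two $\sigma$-fields coincide.  If $T'=T$, the next step
uses card $n_z(T)+1$ of $z=s_T$ and reaches some state $y$.  Then card
$n_y(T)+1$ of $y$ joins the queue.  Both cards are known given $\cG_T$,
so the variables generating $\cG_{T+1}$ are functions of those
generating $\cG_T$.

Thus $\bstheta^{\rm LE}_{T+1}=\E[\bstheta^{\rm LE}_T\mid\cG_{T+1}]$, and
Jensen's inequality gives the monotonicity of the risk.  Doob's $L^2$
inequality, applied to $\|\bstheta^{\rm LE}_t-\bfv\|$ in reverse time,
gives \eqref{eq:doob}. \qed

\subsection{Proof of Theorem~\ref{thm:eff}}

For (a), let $J_x$ be the position of the first null pointer in stack
$x$.  This card is never popped, so $K_x\le J_x$.  The variable $J_x$ is
independent of the trajectory, has mean $H$, and satisfies
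$\Pr(J_x>k)=\gamma^k$.  Let $\tau_x$ be the time of visit number $J_x+1$
to $x$.  Then $\tau\le\max_x\tau_x$ by \eqref{eq:tau}.  The mean return
time to $x$ is $1/\pi(x)$, and $J_x$ is memoryless.  Given any history
before $\tau_x$, the expected remaining time is thus at most
$t_{\rm hit}+H/\pi(x)\le L/2$.  Markov's inequality on successive
intervals of length $L$ gives
$\Pr(\tau_x>T)\le2^{-\lfloor T/L\rfloor}$, and a union bound gives (a).

For (b), the omitted transitions from $x$ are the $K_x-1$ popped ones and
at most one in the buffer.  Let
$\bfA_T=\Diag(N_x)\,(\bfI-\gamma\,\hat\bfP\,\bfQ)$ be the matrix
\eqref{eq:Ab} of all $T$ transitions.  Subtracting the two linear systems
gives
\begin{align}
  \bfA_T\,(\bstheta^{\rm Boy}_T-\bstheta^{\rm LE}_T)
  =\sum_{(x,r,y)\ {\rm omitted}}\bsphi(x)\,
  \big(r+\gamma\,\bspsi(y)^\top\bstheta^{\rm LE}_T-\theta^{\rm LE}_T(x)\big).
\end{align}
Each scalar factor on the right is a difference of two numbers in
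$[0,H]$.  Since $\|(\bfI-\gamma\,\hat\bfP\,\bfQ)^{-1}\|_\infty\le H$, we
obtain \eqref{eq:close}.

For (c), let $\bar\bfA=\Diag(\bspi)\,(\bfI-\gamma\,\bfP\,\bfQ)$ and
\begin{align}
  \bfZ_T=\frac1T\,\bar\bfA^{-1}\sum_{t<T}\bsphi(s_t)\,\delta(\omega_t).
\end{align}
The summands are martingale differences, so their sum has covariance
$\Diag(\E[N_x]\,\sigma^2(x))$.  By \eqref{eq:moments}, we have
$\E[\bfZ_T\bfZ_T^\top]=\bsSigma/T+O(T^{-2})$.

Consider the event that $\tau\le T$ and $N_x\ge T\pi(x)/2$ for all $x$.
On this event, $(\bfA_T/T)^{-1}$ is uniformly bounded, and
\begin{align}
  \bstheta^{\rm Boy}_T-\bfv-\bfZ_T
  =(\bfA_T/T)^{-1}\,(\bar\bfA-\bfA_T/T)\,\bfZ_T .
\end{align}
Restricted to the event, this has $L^2$ norm $O(1/T)$ by
\eqref{eq:moments} with $p=4$.  So does
$\bstheta^{\rm LE}_T-\bstheta^{\rm Boy}_T$, by (a) and (b).  The
complement of the event has probability $O(T^{-2})$ by (a) and
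\eqref{eq:moments}, and both $\bstheta^{\rm LE}_T$ and $\bfZ_T$ are
uniformly bounded.  Hence
\begin{align}
  \big\|\bstheta^{\rm LE}_T-\bfv-\bfZ_T\big\|_{L^2}=O(1/T).
\end{align}
Theorem~\ref{thm:main} and the Cauchy--Schwarz inequality now give (c).
\qed

\subsection{Proof of Theorem~\ref{thm:episodic}}

Fix a possible $M$, give its transitions distinct labels, and discard
the unvisited states.  An \emph{arrangement} orders the transitions from
each state into a stack.  It is \emph{valid} if following the bottom
transitions leads from every state to $\dagger$.

The episodes define an arrangement by the order of use, with the labels
of identical transitions assigned at random.  It is valid, because a
last exit leads either to $\dagger$ or to a state with a later last
visit.  Conversely, run episodes from $a_1,\ldots,a_n$ on a valid
arrangement.  No episode finds an empty stack, since the out-degree of
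each state in $M$ is its in-degree plus the number of episodes starting
there.  Afterwards, the unused transitions have equal in-degree and
out-degree at every state, and none enters $\dagger$.  As in the proof
of Lemma~\ref{lem:last}, following bottom transitions shows that none is
unused.  The law of the episodes is a product of one factor for each
transition, which is unchanged by rearrangement.  Given $M$, the
arrangement is therefore uniform over the valid ones, whatever the MRP.

We first prove the unbiasedness in (a).  Reordering the episodes does
not change $M$, so we may assume that $a_1=s$.  Consider pairs consisting
of a position $x$ and an arrangement, with the following step.  If
$x\ne\dagger$, move the top transition of $x$ to the bottom of its stack
and go to its destination.  If $x=\dagger$, go to $s$.  Let each state
point to the destination of its bottom transition, and let $\dagger$
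point to $s$.  Let ${\cal X}$ be the finite set of pairs in which the
pointers lead from every vertex to the current position.

Suppose that a pair in ${\cal X}$ steps from $x$ to $y$.  Only the
pointer of $x$ can change, so every vertex still leads to $x$, which now
points to $y$.  The new pair is thus in ${\cal X}$.  Moreover, $x$ is the
predecessor of $y$ on the unique cycle of the new pointers, so the step
can be undone.  The step is therefore a permutation of ${\cal X}$.  The
pairs in ${\cal X}$ with position $\dagger$ correspond exactly to the
valid arrangements.  It follows that one complete walk from $s$ to
$\dagger$ permutes the valid arrangements and preserves their uniform
distribution.

Let $m(\omega)$ be the expected number of uses of the labeled transition
$\omega$ in one walk from a uniform valid arrangement.  In $j$ successive
walks, the expected number is $j\,m(\omega)$.  Each stack is used in
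cyclic order, so the numbers of uses of two transitions with the same
origin differ by at most one.  Letting $j\to\infty$ shows that
$m(\omega)$ depends only on the origin $x$.  Denote this value by $m_x$,
and let $\mathbf{m}=(m_x)$.  Along any walk from $s$ to $\dagger$, the
vectors $\bsphi(x)-\bsphi(y)$ sum to $\bsphi(s)$.  Taking expectations,
\begin{align}
  \mathbf{m}^\top\bfA(M)
  =\sum_{(x,r,y)\in M}m_x\,(\bsphi(x)-\bsphi(y))^\top=\bsphi(s)^\top .
\end{align}
The first walk coincides with the first episode, which never finds an
empty stack.  Its total reward $R$ thus satisfies
\begin{align}
  \E[R\mid M]=\mathbf{m}^\top\bfb(M)
  =\mathbf{m}^\top\bfA(M)\,\bstheta^{\rm Boy}=\theta^{\rm Boy}(s).
\end{align}
Since $\E[R]=v(s)$, the estimate is unbiased.

Next, let $W$ be unbiased.  Define $\E[W\mid M]$ by averaging over the
valid arrangements, and put $g(M)=\E[W\mid M]-\theta^{\rm Boy}(s)$.  The
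function $g$ does not depend on the MRP, and it has mean zero in every
absorbing MRP.  Let $C$ be the set of distinct transitions in some
possible sample, and choose weights $w_\omega\in(0,1/(2|C|))$ for
$\omega\in C$.  Let $h(x)$ be the sum, over all walks in $C$ from $x$ to
$\dagger$, of the products of the weights, with $h(\dagger)=1$.  It is
finite and positive at every state of the sample.

Give $\omega=(x,r,y)\in C$ the probability $w_\omega\,h(y)/h(x)$, and let
the states outside the sample terminate at once.  This defines an
absorbing MRP.  A sequence of episodes that uses each $\omega$ exactly
$N_\omega$ times has probability
$\prod_\omega w_\omega^{N_\omega}/\prod_j h(a_j)$.  If $\kappa(M)\ge1$
denotes the number of sequences with multiset $M$, then
\begin{align}
  \sum_M \kappa(M)\,g(M)\prod_{\omega\in C}w_\omega^{N_\omega}=0,
\end{align}
where the sum is over the possible multisets supported in $C$.  This
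power series converges absolutely and vanishes on an open box, so all of
its coefficients vanish.  Since the sample was arbitrary, $g=0$.
Jensen's inequality gives the rest of (a).

For (b), follow the last exits from $s$ to $\dagger$, and let $Y$ be the
reward of the final transition.  Put $Y=0$ if $s$ is not visited.  Given
$M$, the bottom transitions are independent uniform choices conditioned
to be acyclic.  Lemma~\ref{lem:forest}(b), with destinations as pointers
and rewards as the $c_x$, gives $\E[Y\mid M]=\theta^{\rm Boy}(s)$.

Now insert an independent episode from $s$ before the $n$ episodes, and
define $Y'$ in the same way from all $n+1$ episodes.  The last identity
and (a) give $\E[Y']=v(s)$.  If one of the original episodes visits $s$,
then every last exit on the path from $s$ belongs to the original
episodes, so $Y'=Y$.  Otherwise $Y=0\le Y'\le1$.  Taking the expectation
of $Y'-Y$ proves (b). \qed

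\subsection{Proof of Theorem~\ref{thm:adm}}

Inequality \eqref{eq:dominate} extends to every MRP with finitely many
possible transitions, including reducible ones.  Indeed, with probability
$\varepsilon$ replace each transition by one with zero reward and a
uniform destination.  The resulting MRP is irreducible, and both sides
of \eqref{eq:dominate} are finite sums that are continuous in
$\varepsilon$.

Call the transition $(x,0,x)$ \emph{idle}.  For a trajectory $\zeta$ of
$T$ transitions, call a state \emph{active} if $\zeta$ contains a
non-idle transition from it.  Let $C(\zeta)$ be the set of distinct
transitions in $\zeta$ from active states.  Note that
$\bstheta^{\rm Boy}_T$ is the value function of the MRP that uses the
empirical laws at the active states and is always idle elsewhere.  We
show that $\mathbf{W}=\mathbf{C}\bstheta^{\rm Boy}_T$ on $\zeta$ by
induction on $|C(\zeta)|$.

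Fix $C=C(\zeta)$, and assume the claim for all smaller sets.  Consider
the MRPs that give positive probabilities $p_\omega$ to the transitions
$\omega\in C$, summing to one at each active state, and are always idle
at the other states.  Every trajectory $\zeta'$ that can occur in these
MRPs has $C(\zeta')\subseteq C$.  Let ${\cal Z}$ be the finite set of
those with $C(\zeta')=C$; it contains $\zeta$.  The others contribute
equally to the two sides of \eqref{eq:dominate} by the induction
hypothesis.  Hence, for every $p$,
\begin{align}
  \sum_{\zeta'\in{\cal Z}}\ \prod_{\omega\in C}p_\omega^{N_\omega(\zeta')}
  \Big(\|\mathbf{W}(\zeta')-\mathbf{C}\bfv\|_2^2
  -\|\mathbf{C}\bstheta^{\rm Boy}_T(\zeta')-\mathbf{C}\bfv\|_2^2\Big)\le0,
  \label{eq:face}
\end{align}
where $N_\omega(\zeta')\ge1$ counts the uses of $\omega$.

Integrate \eqref{eq:face} over the product of simplices against
\begin{align}
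  \det(\bfI-\gamma\,\bfP)\prod_{\omega\in C}p_\omega^{-1}\,dp,
\end{align}
where a simplex that is a single point has unit mass.  The determinant
is positive, because $\det(\bfI-t\,\bfP)$ does not vanish for
$t\in[0,\gamma]$.  For each $\zeta'\in{\cal Z}$, the measure
$\prod_\omega p_\omega^{N_\omega(\zeta')-1}dp$ is a finite positive
multiple of a product of Dirichlet laws.  Under that product law, the
rows of $(\bfP,\bfr)$ are independent, and their means at the active
states are the empirical averages of $\zeta'$.  Since
$\det(\bfI-\gamma\,\bfP)\,\bfv=\adj(\bfI-\gamma\,\bfP)\,\bfr$,
Lemma~\ref{lem:forest}(a) gives
\begin{align}
  \int\det(\bfI-\gamma\,\bfP)\,\big(\bfv-\bstheta^{\rm Boy}_T(\zeta')\big)
  \prod_{\omega\in C}p_\omega^{N_\omega(\zeta')-1}\,dp=\mathbf{0}.
\end{align}
The cross terms in the integral of \eqref{eq:face} therefore vanish,
leaving
\begin{align}
  \sum_{\zeta'\in{\cal Z}}\alpha(\zeta')\,
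  \|\mathbf{W}(\zeta')-\mathbf{C}\bstheta^{\rm Boy}_T(\zeta')\|_2^2\le0
\end{align}
with constants $\alpha(\zeta')>0$.  Every term must be zero, including
that of $\zeta$.  For $C=\emptyset$, the argument involves a single MRP
and needs no induction hypothesis.  The theorem follows. \qed

\end{document}
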